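# Goal-oriented approximations of nonlinear Bayesian inverse problems: a square-root law and minimax optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension reduction for Bayesian inverse problems in which the forward model and the quantity of interest (QoI) are both nonlinear and the noise need not be Gaussian. The posterior of the QoI is approximated by updating a Gaussian prior on an $r$-dimensional subspace. We construct this subspace from two prior-averaged Fisher information matrices and prove that the expected Kullback–Leibler error is at most $-\frac12\sum_{i>r}\ln(1-\sqrt{\lambda_i})$, where the $\lambda_i$ are the eigenvalues that govern the linear–Gaussian theory. The bound involves neither the dimension nor any measure of nonlinearity. The square root disappears for a linear QoI, but in general no low-dimensional update of the prior can avoid it. For every pair of Fisher matrices we also determine the minimax error, up to universal constants whenever it is small: it is the value of a low-rank approximation problem in an explicit weighted Frobenius norm. The main tool is a logarithmic Sobolev-type inequality for the information shared by two nonlinear observations of a Gaussian vector. A companion result covers noiseless Lipschitz QoIs.

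## 1. Introduction

Bayesian inversion is usually a step toward a prediction. The data may inform many directions in the parameter space, and the prediction may depend on many directions, while only a few directions carry information from one to the other. Goal-oriented inference seeks those few directions. This paper identifies them for nonlinear problems.

The basic model is
$$
X\sim\mathcal N(0,I_n),\qquad Y=G(X)+\varepsilon,\qquad Z=g(X)+\varepsilon'. \tag{1.1}
$$
Here $Y$ is the data, $Z$ is the QoI, and $\varepsilon\sim\mathcal N(0,\Gamma_{\rm obs})$ and $\varepsilon'\sim\mathcal N(0,\Gamma_{\rm goal})$ are independent of each other and of $X$. The term $\varepsilon'$ may represent model error, the noise of a future measurement, or the resolution at which the prediction is wanted. A prior that is a smooth image of a Gaussian can be absorbed into $G$ and $g$. We use the maps only through the *Gramians*
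$$
A=\mathbb E[\nabla G^\top\Gamma_{\rm obs}^{-1}\nabla G],\qquad B=\mathbb E[\nabla g^\top\Gamma_{\rm goal}^{-1}\nabla g]. \tag{1.2}
$$
Put $\tilde A=A(I+A)^{-1}$ and $\tilde B=B(I+B)^{-1}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\tilde A\tilde B$.

Spantini, Cui, Willcox, Tenorio and Marzouk [20] solved the case of a linear $G$ and a noiseless linear QoI. There $\tilde B$ becomes the projector onto the row space of the goal operator, and the $\lambda_i$ are the eigenvalues of their matrix pencil. Updating the prior along their first $r$ directions leaves an expected Kullback–Leibler (KL) error of $-\frac12\sum_{i>r}\ln(1-\lambda_i)$. They left open the cases of nonlinear forward operators, non-Gaussian noise and general nonlinear QoIs.

We treat these three cases together. We give an explicit $r$-dimensional subspace whose error is at most
$$
-\tfrac12\sum_{i>r}\ln\big(1-\sqrt{\lambda_i}\big) \tag{1.3}
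$$
for every problem with Gramians $A$ and $B$. We show that the square root is necessary, and we characterize the best guarantee that can be derived from a given pair $(A,B)$.

Existing certificates for parameter reduction control one map at a time. Likelihood-informed subspaces [7] have error bounds based on logarithmic Sobolev inequalities [23, 8, 3], and the sharpest data-averaged form is that of Li, Cui, Li, Marzouk and Zahm [14]. These bounds need the spectrum of $A$ to decay. Active subspace bounds [22] need the spectrum of $B$ to decay. Chen, Arnaud, Baptista and Zahm [5] couple input and output reduction for a single map and a linear goal. Doumbouya, Vidard and Zahm [10] consider (1.1) and reduce the *data*, with bounds whose tightness depends on the nonlinearity. The method of [15] learns the joint law of the data and the QoI from simulations.

The bound (1.3) can be small when neither spectrum decays. It resembles the Hankel singular value bound of balanced truncation [12]; see [18] for balancing with a gradient Gramian in nonlinear dynamics. We know of no earlier bound of this kind for nonlinear posteriors.

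Section 2 states the results. Section 3 gives an example, and Section 4 concludes. Appendix A lists the standard inequalities that we use, and Appendix B contains the proofs.

## 2. Theory

Section 2.1 defines the approximations and their error. Section 2.2 contains the main results, Theorems 2.3, 2.4, 2.5 and 2.7. Section 2.3 treats noiseless QoIs.

For a subspace $W$, we write $P_W$ for the orthogonal projector, $X_W=P_WX$, and $M|_W$ for the compression of a matrix $M$ to $W$. Determinants over $\{0\}$ equal one. Eigenvalues $\lambda_i(M)$ are in decreasing order, $\|\cdot\|_1$ is the trace norm, and $\mathcal I$ denotes mutual information.

### 2.1. Optimality criteria

We allow general likelihoods. A problem is *regular* if $Y$ and $Z$ are independent given $X$, their conditional densities are positive and $C^1$ in $x$, and the Gramians
$$
A=\mathbb E\big[\nabla_x\ln p(Y|X)\,\nabla_x\ln p(Y|X)^\top\big],\qquad
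B=\mathbb E\big[\nabla_x\ln p(Z|X)\,\nabla_x\ln p(Z|X)^\top\big]
$$
are finite. For (1.1) these are the matrices (1.2). Problems are regular unless we say otherwise. All our upper bounds remain valid, with the same proofs, if $A$ and $B$ are replaced by larger matrices.

A *rank-$r$ update* of the prior consists of a subspace $U$ with $\dim U\le r$ and a kernel $q(dx_U|y)$. We draw $\hat X_U$ from $q(\cdot|Y)$, draw $\hat X_{U^\perp}$ independently from the prior, and generate $\hat Z$ from $\hat X$. The *error* of the update is
$$
\mathbb E\,D_{\rm KL}\big(\operatorname{law}(Z|Y)\,\big\|\,\operatorname{law}(\hat Z|Y)\big).
$$
We denote it by $\mathcal E(U)$ when $q$ is the posterior marginal of $X_U$. In that case we may take $\hat X=X_U+X'_{U^\perp}$, with $X'$ an independent copy of $X$. The divergence between the laws of $(Y,X_U,Z)$ and $(Y,X_U,\hat Z)$ is then a conditional mutual information, so data processing gives
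$$
\mathcal E(U)\le\mathcal I(Y;Z\,|\,X_U). \tag{2.1}
$$

Our bounds use the $\ell^1$ analogue of the geodesic distance in [20]. For positive definite matrices let $d_1(\Gamma_1,\Gamma_2)=\sum_i|\ln\mu_i|$, where the $\mu_i$ are the eigenvalues of the pencil $(\Gamma_1,\Gamma_2)$. For $0\prec\Gamma_1,\Gamma_2\preceq I$, define
$$
\Psi(\Gamma_1,\Gamma_2)=\tfrac12\big[d_1(I,\Gamma_1)+d_1(I,\Gamma_2)-d_1(\Gamma_1,\Gamma_2)\big]. \tag{2.2}
$$
This is the Gromov product of two covariances, seen from the prior covariance. It measures how much two updates of the prior have in common.

### 2.2. Approximation of the posterior distribution of the QoI

#### 2.2.1. Background: one nonlinear map

We start from a version of Efroimovich's inequality [11] with nuisance parameters. It is close to estimates in [14, 10], and we claim little novelty for it.

**Lemma 2.1.** *For subspaces $U\subseteq W$,*
$$
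2\,\mathcal I(Y;X_W|X_U)\le\ln\frac{\det(I+A)|_{U^\perp}}{\det(I+A)|_{W^\perp}}=\ln\frac{\det(I-\tilde A)|_U}{\det(I-\tilde A)|_W}. \tag{2.3}
$$
*Equality holds for a linear forward model with Gaussian noise.*

The lemma already settles the case of a linear QoI.

**Proposition 2.2 (Linear QoI).** *Let $Z=X_W$, and let $U$ be spanned by the $r$ leading eigenvectors of $\tilde A|_W$. Then*
$$
\mathcal E(U)\le-\tfrac12\sum_{i>r}\ln\big(1-\lambda_i(\tilde A|_W)\big).
$$
*For the linear–Gaussian model with Gramian $A$, every rank-$r$ update has at least this error.*

The directions of [20], computed from the averaged Gramian, are therefore exactly minimax over all forward models and noise laws with that Gramian.

#### 2.2.2. A naïve approximation

For a nonlinear QoI we could ignore the goal and let $U$ be the leading eigenspace of $A$. The bound of [14] and data processing give
$$
\mathcal E(U)\le\tfrac12\sum_{i>r}\ln\big(1+\lambda_i(A)\big). \tag{2.4}
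$$
This spends dimensions on everything the data can see. Using $B$ instead spends them on everything the QoI depends on. Section 3 shows that even the sum of these two subspaces can be a poor choice.

#### 2.2.3. An optimal approximation

The first result bounds the error of an arbitrary subspace using both Gramians.

**Theorem 2.3 (Information shared by two observations).** *For every subspace $U$,*
$$
\mathcal I(Y;Z\,|\,X_U)\le\tfrac12\,\Psi\Big(\big((I+A)|_{U^\perp}\big)^{-1},\ \big((I+B)|_{U^\perp}\big)^{-1}\Big). \tag{2.5}
$$

If $A$ and $B$ are diagonal and $U$ is a coordinate subspace, the right side is $\frac12\sum\ln(1+\min\{A_{ii},B_{ii}\})$, summed over the discarded coordinates. Discarding a direction is cheap if *either* map is insensitive to it. For $U=\{0\}$, the theorem bounds the expected information gain on the QoI.

When the Gramians do not commute, a good $U$ is harder to find. Given an auxiliary subspace $R$ with $\dim R\le r$, we construct $U_R$ in three steps.

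1. Deflate the data Gramian: $\tilde A_R=\tilde A^{1/2}(I-P_R)\tilde A^{1/2}$.
2. Let $W$ be spanned by the eigenvectors of the pencil $(I-\tilde A_R,\,I-\tilde B)$ with eigenvalue greater than one.
3. Let $U_R$ be spanned by the $r$ leading eigenvectors of $\tilde A|_W$, or set $U_R=W$ if $\dim W\le r$.

The first two steps replace the nonlinear goal by the linear goal $X_W$. The third applies Proposition 2.2 to it.

**Theorem 2.4 (Square-root law).** *Let $R$ be spanned by the $r$ leading left singular vectors of $\tilde A^{1/2}\tilde B^{1/2}$. Then*
$$
\mathcal E(U_R)\le\mathcal I(Y;Z\,|\,X_{U_R})\le-\tfrac12\sum_{i>r}\ln\big(1-\sqrt{\lambda_i}\big).
$$
*More generally, for $\theta>0$, the same construction with $\tilde A^{1/2}\tilde B^{\theta/2}$ gives the bound*
$$
-\tfrac12\sum_{i>r}\ln\Big(1-\lambda_i(\tilde A\tilde B^\theta)^{1/(1+\theta)}\Big). \tag{2.6}
$$

The limit of (2.6) as $\theta\downarrow0$ is at most (2.4), so the family includes the goal-free bound.

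We next ask for the best guarantee available to any method that sees only $A$ and $B$. Let $\mathcal P(A,B)$ be the class of regular problems with standard Gaussian parameter $(X_0,X)\in\mathbb R^{1+n}$ whose Gramians, compressed to $\mathbb R^n$, are at most $A$ and $B$. The scalar $X_0$ is unconstrained and always retained. It plays the role of a regime variable, and a problem on $\mathbb R^n$ joins the class by ignoring it. Define
$$
e_r(A,B)=\inf_{U\subseteq\mathbb R^n,\ \dim U\le r}\ \ \sup_{\mathcal P(A,B)}\ \mathcal E(\mathbb R\oplus U).
$$
Let $(\alpha_i,\phi_i)$ and $(\beta_j,\chi_j)$ be orthonormal eigenpairs of $\tilde A$ and $\tilde B$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, set
$$
\|D\|_\sharp^2=\sum_{i,j}\frac{(\phi_i^\top D\chi_j)^2}{\alpha_i+\beta_j},\qquad
w_r=\min_{\operatorname{rank}L\le r}\big\|\tilde A^{1/2}\tilde B^{1/2}-L\big\|_\sharp^2. \tag{2.7}
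$$

**Theorem 2.5 (Minimax error).** *For all $A,B\succeq0$ and all $r$,*
$$
e_r(A,B)\ge\frac{w_r}{20},\qquad\text{and}\qquad e_r(A,B)\le7w_r\quad\text{if }w_r\le\tfrac1{18}.
$$
*The lower bound holds already for smooth models of the form (1.1). The upper bound is constructive: if $R$ is the range of a matrix $L$ of rank at most $r$, and $w=\|\tilde A^{1/2}\tilde B^{1/2}-L\|_\sharp^2<1/9$, then $U_R$ has error at most $-\frac12\ln(1-9w)$ throughout $\mathcal P(A,B)$.*

Without the weights, the minimum in (2.7) is $\sum_{i>r}\lambda_i$, which is the order of the error in the linear theory. In the worst case, the whole effect of nonlinearity is thus to introduce the weights $1/(\alpha_i+\beta_j)$.

#### 2.2.4. Computational remarks

The Gramians are prior expectations. They can be estimated from Jacobians at prior samples before any data arrive, and Theorem 2.4 then needs one singular value decomposition (SVD) and two eigenvalue problems. We do not know how to solve (2.7) exactly at similar cost, but a logarithmic increase in rank gives a constant-factor solution.

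**Corollary 2.6.** *For $m\ge1$, let $\tau_m=\sum_{\alpha_i\le2^{-m}}\alpha_i$. From $2m$ truncated SVDs we obtain a matrix $L$ of rank at most $2mr$ with*
$$
\|\tilde A^{1/2}\tilde B^{1/2}-L\|_\sharp^2\le4w_r+\tau_m\le80\,e_r(A,B)+\tau_m.
$$
*If the last expression is at most $1/18$, Theorem 2.5 yields a subspace of dimension at most $2mr$ whose error is at most seven times that expression.*

Once $U$ is fixed, the law of $Z$ given $X_U$ can be prepared offline. Inference reduces to the $r$-dimensional conditional law of $X_U$ given $Y$, which can be learned from simulated pairs. If it is replaced by a kernel $q$, the chain rule adds $\mathbb E\,D_{\rm KL}(\operatorname{law}(X_U|Y)\,\|\,q)$ to the bounds. Simulating the pairs still requires the full forward model.

#### 2.2.5. Sharpness of the square-root law

Theorem 2.5 concerns methods that know only the Gramians. The square root persists even when the subspace and the kernel are chosen with full knowledge of the problem.

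**Theorem 2.7.** *Let $0.8\ge\lambda_2\ge\cdots\ge\lambda_n>0$. There is a regular problem on $\mathbb R^n$ with these eigenvalues, and one more eigenvalue $\lambda_1\ge\lambda_2$, such that for every $r$, every rank-$r$ update has error at least*
$$
-\frac1{100}\sum_{i>2r+1}\ln\big(1-\sqrt{\lambda_i}\big).
$$

For example, let $\lambda_i=i^{-2\kappa}$ for $i\ge2$, with $\kappa>\frac12$. As $n\to\infty$, the linear theory has error of order $r^{1-2\kappa}$. The worst nonlinear problem has error of order $r^{1-\kappa}$ if $\kappa>1$, and unbounded error at every fixed rank if $\kappa\le1$. Summability of $(\sqrt{\lambda_i})$ is exactly the condition on these eigenvalues that guarantees dimension-independent reduction.

The square root comes from intermittency. Suppose both maps have average sensitivity $\alpha\ll1$ to a coordinate. If they are linear, they share information of order $\alpha^2$ through it. If both have sensitivity of order one on a common event of probability $\alpha$, they share information of order $\alpha$.

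### 2.3. Approximation of a noiseless QoI and its posterior mean

For a noiseless nonlinear QoI we measure the error in the Wasserstein distance $\mathcal W_2$.

**Theorem 2.8.** *Let $Z=g(X)$, where $g:\mathbb R^n\to\mathbb R^p$ is $K$-Lipschitz, and let $H=\mathbb E[\nabla g^\top\nabla g]$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\tilde A^{1/2}H^{1/2}$. There is a subspace $U$ with $\dim U\le r$, computed from $A$, $H$ and $K$, such that*
$$
\mathbb E\,\mathcal W_2^2\big(\operatorname{law}(Z|Y),\operatorname{law}(\hat Z|Y)\big)\le8K\sum_{i>r}s_i.
$$
*The same bound holds for the excess Bayes risk $\mathbb E\,|\mathbb E[Z|Y]-\mathbb E[\hat Z|Y]|^2$.*

This covers the maximum temperature of [20, Section 4.3], now with an arbitrary regular likelihood. If $g(x)=\max_j c_j^\top x$ with distinct $c_j$, then $K=\max_j|c_j|$ and $H=\sum_j\mathbb P(j\text{ attains the maximum})\,c_jc_j^\top$.

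## 3. Proof-of-concept example

Index the parameters by pairs $(i,j)$ with $1\le i,j\le m$, so that $n=m^2$. Let $A$ and $B$ be diagonal, with entries $i^{-4}$ and $j^{-4}$ at coordinate $(i,j)$. The data resolve the first few rows of the array, and the QoI depends on the first few columns.

For $r\le m$, the leading $r$ eigenvectors of $A$ lie in the first row, and those of $B$ lie in the first column. Both subspaces, and their sum, are orthogonal to coordinate $(2,2)$. Even for the linear model, their error is therefore at least $-\frac12\ln(1-17^{-2})$. They need more than $\sqrt n$ dimensions to go below this fixed level.

Now retain the $r=k^2$ coordinates with $i,j\le k$. Theorem 2.3 gives
$$
\mathcal E(U)\le\frac12\sum_{l>k}(2l-1)\,l^{-4}\le\frac1{2r}
$$
for every $m$ and every nonlinear problem with these Gramians. Theorem 2.4 finds a nearly equivalent guarantee automatically. The square roots of the eigenvalues are at most $(ij)^{-2}$, so its bound is $O(r^{-1}\ln^2r)$, again uniformly in $m$.

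## 4. Conclusions

The eigenvalues of the linear goal-oriented theory also govern nonlinear problems once the Fisher matrices are averaged over the prior. For a linear QoI they give the exact minimax error. For a nonlinear QoI they enter through their square roots, and this loss is unavoidable. For a given pair of Gramians, the minimax error is described by a weighted low-rank approximation problem.

Our errors are averaged over the data, and we have not analyzed the sampling error of the Gramians. Bounds for a fixed data set remain open, as does the removal of the logarithmic factor in Corollary 2.6.

## Appendix A. Standard inequalities

Here $S,T\succeq0$, and $\gamma$ is a standard Gaussian measure.

**(A1)** If $M\succ0$, then $\det(M^{-1}|_{W^\perp})=\det(M|_W)/\det M$.

**(A2)** The eigenvalues of a compression of a definite pencil interlace those of the pencil. If $\operatorname{rank}(S-T)\le r$, then $\lambda_{i+r}(S)\le\lambda_i(T)$ [4].

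**(A3)** A density $f$ on $\mathbb R^k$ with finite second moment and finite Fisher matrix $J(f)$ has entropy at least $\frac k2\ln(2\pi e)-\frac12\ln\det J(f)$. This is Stam's inequality [9] after a linear change of variables.

**(A4)** Let $0<s<1$. If $S\preceq T$, then $S^s\preceq T^s$ [4]. For all $S,T$, the eigenvalues of $S^sT^s$ are weakly majorized by the numbers $\lambda_i(ST)^s$ [1].

**(A5)** Let $S=FF^\top$ and $T=F'F'^\top$, and let $P$ project onto the positive eigenspace of $T-S$. Then
$$
\|PF\|_F^2+\|(I-P)F'\|_F^2=\tfrac12\big(\operatorname{tr}S+\operatorname{tr}T-\|S-T\|_1\big)\le\operatorname{tr}(S^{1/2}T^{1/2})\le\|F^\top F'\|_1.
$$
The first inequality is due to Powers and Størmer [19].

**(A6)** Talagrand's inequality [21] states that $\mathcal W_2^2(\nu,\gamma)\le2D_{\rm KL}(\nu\|\gamma)$. The Gaussian Poincaré inequality gives $\mathbb E|g-\mathbb E[g|X_W]|^2\le\operatorname{tr}\big(\mathbb E[\nabla g^\top\nabla g]|_{W^\perp}\big)$ [22].

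**(A7)** The KL divergence is jointly lower semicontinuous under weak convergence, and $D_{\rm KL}(\mu\|\nu)\ge\mathbb E_\mu f-\ln\mathbb E_\nu e^f$.

## Appendix B. Proofs of the main results

We begin with two lemmas about $\Psi$. Diagonalize $\Gamma_1$ and $\Gamma_2$ by a common congruence, $\Gamma_j=FD_jF^\top$. Define $\Gamma_\vee$ and $\Gamma_\wedge$ by replacing $D_j$ with the entrywise maximum and minimum of $D_1$ and $D_2$. Then
$$
0\prec\Gamma_\wedge\preceq\Gamma_1,\Gamma_2,\qquad\det\Gamma_\vee\det\Gamma_\wedge=\det\Gamma_1\det\Gamma_2. \tag{B.1}
$$

**Lemma B.1.** *For $0\prec\Gamma_1,\Gamma_2\preceq I$,*
$$
\Psi(\Gamma_1,\Gamma_2)=-\ln\det\Gamma_\vee=\min_W\Big\{-\ln\det\Gamma_1|_W+\ln\det\Gamma_2^{-1}|_{W^\perp}\Big\}.
$$
*The minimum is attained by the span of the eigenvectors of $(\Gamma_1,\Gamma_2)$ with eigenvalue $\mu_i>1$.*

*Proof.* By (A1), the objective equals $-\ln\det\Gamma_2-\ln(\det\Gamma_1|_W/\det\Gamma_2|_W)$. By interlacing, the stated $W$ is a minimizer, and the minimum is
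$$
-\ln\det\Gamma_2-\sum_i\max\{0,\ln\mu_i\}=-\ln\det\Gamma_\vee.
$$
Substituting $\max\{0,t\}=(t+|t|)/2$ and $d_1(I,\Gamma_j)=-\ln\det\Gamma_j$ gives (2.2). ∎

The next lemma is a determinantal analogue of the quantum Chernoff inequality [2]. Its proof adapts Ozawa's argument for the trace inequality (see [13]).

**Lemma B.2.** *If $0\preceq S,T\prec I$ and $0<s<1$, then*
$$
\Psi(I-S,I-T)\le-\ln\det(I-S^sT^{1-s}).
$$

*Proof.* For matrices $0\preceq u,v\prec I$, let $f(u,v)=-\ln\det(I-uv)$. This function is symmetric and equals $-\ln\det(I-v^{1/2}uv^{1/2})$, so it is increasing in each argument.

Its derivative in $u$ along $\delta$ is $\operatorname{tr}[\delta\,v(I-uv)^{-1}]$. Differentiating this in $v$ along $\eta$ gives
$$
\operatorname{tr}\big[\delta\,(I-uv)^{-\top}\eta\,(I-uv)^{-1}\big],
$$
which is nonnegative when $\delta,\eta\succeq0$. Integration yields
$$
f(u',v')+f(u,v)\ge f(u',v)+f(u,v')\qquad\text{for }u'\succeq u,\ v'\succeq v.
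$$

Take $\Gamma_1=I-S$, $\Gamma_2=I-T$ and $N=I-\Gamma_\wedge$, so that $S,T\preceq N\prec I$. By (A4),
$$
\begin{aligned}
f(N^s,N^{1-s})+f(S^s,T^{1-s})&\ge f(N^s,T^{1-s})+f(S^s,N^{1-s})\\
&\ge f(T^s,T^{1-s})+f(S^s,S^{1-s}).
\end{aligned}
$$
Hence $f(S^s,T^{1-s})\ge\ln\det\Gamma_\wedge-\ln\det\Gamma_1-\ln\det\Gamma_2$. By (B.1) and Lemma B.1, the right side is $\Psi(\Gamma_1,\Gamma_2)$. ∎

**Proof of Lemma 2.1.** Let $V=W\cap U^\perp$, $N=W^\perp$ and $T=(Y,X_U)$. Integration by parts in $x$ against a test function gives $\mathbb E[\nabla_x\ln p(Y|X)\,|\,X]=0$. Given $T$, the density of $X_{U^\perp}$ has score
$$
\zeta=P_{U^\perp}\big(\nabla_x\ln p(Y|X)-X\big),\qquad\mathbb E[\zeta\zeta^\top]=J:=(I+A)|_{U^\perp}.
$$
For almost every $T$, this density has finite Fisher information and hence an integrable gradient. Integrate the gradient over $N$. This shows that $\mathbb E[\zeta_N|T,X_V]=0$, and that the density of $X_V$ given $T$ has score
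$$
\bar\zeta=\mathbb E[\zeta_V|T,X_V]=\mathbb E[\zeta_V-J_{VN}J_{NN}^{-1}\zeta_N\,|\,T,X_V].
$$
Therefore $\mathbb E[\bar\zeta\bar\zeta^\top]\preceq J_{VV}-J_{VN}J_{NN}^{-1}J_{NV}$. This Schur complement is increasing in $J$ and has determinant $\det J/\det J_{NN}$.

The vector $X_V$ is standard Gaussian and independent of $X_U$. By (A3) and the concavity of $\ln\det$,
$$
2\,\mathcal I(Y;X_V|X_U)\le\ln\det\mathbb E[\bar\zeta\bar\zeta^\top]\le\ln\frac{\det J}{\det J_{NN}}.
$$
The second form of (2.3) follows from (A1). In the linear–Gaussian case, $2\,\mathcal I(Y;X|X_U)=\ln\det(I+A)|_{U^\perp}$ for every $U$, and the chain rule gives equality. ∎

**Proof of Proposition 2.2.** The upper bound follows from (2.1) and (2.3).

For the converse, take any rank-$r$ update on a subspace $U$, and let $U'=P_WU$. The space $V=W\cap U'^\perp$ is orthogonal to $U$. Hence $\hat X_V$ is standard Gaussian and independent of $(Y,\hat X_{U'})$. By the chain rule, the error is at least $\mathcal I(Y;X_W|X_{U'})$. Now use equality in (2.3) and the interlacing bound $\det(I-\tilde A)|_{U'}\ge\prod_{i\le r}(1-\lambda_i(\tilde A|_W))$. ∎

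**Proof of Theorem 2.3.** Let $W\supseteq U$. The chain rule and the conditional independence of $Y$ and $Z$ given $X$ imply
$$
\mathcal I(Y;Z|X_U)\le\mathcal I(Y;X_W|X_U)+\mathcal I(Y;Z|X_W)\le\mathcal I(Y;X_W|X_U)+\mathcal I(Z;X|X_W).
$$
Apply Lemma 2.1 to $Y$ with the pair $(U,W)$, and to $Z$ with the pair $(W,\mathbb R^n)$:
$$
2\,\mathcal I(Y;Z|X_U)\le\ln\frac{\det(I+A)|_{U^\perp}}{\det(I+A)|_{W^\perp}}+\ln\det(I+B)|_{W^\perp}. \tag{B.2}
$$
Let $\Gamma_1,\Gamma_2$ be the two matrices on $U^\perp$ that appear in (2.5), and let $V=W\cap U^\perp$. By (A1), the right side of (B.2) equals $-\ln\det\Gamma_1|_V+\ln\det\Gamma_2^{-1}|_{W^\perp}$. Minimize over $V\subseteq U^\perp$ using Lemma B.1. ∎

**Proof of Theorem 2.4.** First let $R$ be any subspace of dimension at most $r$, and let $W$ and $U_R$ be as constructed. By (2.3), the first term on the right of (B.2) is
$$
-\sum_{i>r}\ln\big(1-\lambda_i(\tilde A|_W)\big).
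$$
Since $\tilde A-\tilde A_R$ has rank at most $r$, (A2) bounds this by $-\ln\det(I-\tilde A_R)|_W$. Our $W$ is the minimizer in Lemma B.1 for the pair $(I-\tilde A_R,I-\tilde B)$. Consequently,
$$
2\,\mathcal I(Y;Z|X_{U_R})\le\Psi(I-\tilde A_R,\,I-\tilde B). \tag{B.3}
$$

Put $s=1/(1+\theta)$, so that $(\tilde B^\theta)^s=\tilde B^{1-s}$. The function $-\ln(1-t)$ is convex and increasing. Lemma B.2 and the majorization in (A4) therefore give
$$
\Psi(I-\tilde A_R,\,I-\tilde B)\le-\sum_i\ln\big(1-\lambda_i(\tilde A_R\tilde B^\theta)^s\big).
$$
The eigenvalues of $\tilde A_R\tilde B^\theta$ are the squared singular values of $(I-P_R)\tilde A^{1/2}\tilde B^{\theta/2}$. For the stated $R$, these are the numbers $\lambda_i(\tilde A\tilde B^\theta)$ with $i>r$, together with zeros. ∎

**Proof of Theorem 2.5.** Write $a=\tilde A^{1/2}$ and $b=\tilde B^{1/2}$. For a matrix $D$ with $w=\|D\|_\sharp^2<\infty$, define $\Lambda$ by
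$$
\Lambda_{ij}:=\phi_i^\top\Lambda\chi_j=\frac{\phi_i^\top D\chi_j}{\alpha_i+\beta_j}.
$$
Then
$$
D=\tilde A\Lambda+\Lambda\tilde B,\qquad w=\operatorname{tr}(D^\top\Lambda)=\|a\Lambda\|_F^2+\|\Lambda b\|_F^2. \tag{B.4}
$$

*Upper bound.* Take $D=ab-L$ and $Q=I-P_R$. Put $E_a=b\Lambda^\top$ and $E_b=a\Lambda$. By (B.4),
$$
(a-E_a)^\top(b-E_b)=L+E_a^\top E_b,\qquad\|E_a\|_F^2+\|E_b\|_F^2=w.
$$
Since $QL=0$, the matrices $F=(a-E_a)Q$ and $F'=b-E_b$ satisfy $\|F^\top F'\|_1\le w/2$. Let $P$ be the projector from (A5), and set
$$
h_1=\|PaQ\|_F^2,\qquad h_2=\|(I-P)b\|_F^2.
$$
The triangle inequality gives
$$
h_1+h_2\le\big(\sqrt{w/2}+\sqrt w\big)^2\le3w.
$$
(For $L=0$, this estimate is known with a better constant in quantum hypothesis testing [6], where the converse is due to [17].)

We now tilt the range of $P$. Let the columns of $V$ be an orthonormal basis of $\ker P$, and define $W$ by $W^\perp=\operatorname{range}((I-\tilde B)^{1/2}V)$. Computing the determinant in this basis of $W^\perp$ gives
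$$
\det(I+B)|_{W^\perp}=\frac1{\det(I-V^\top\tilde BV)},\qquad\operatorname{tr}(V^\top\tilde BV)=h_2.
$$
Also $P_WV=P_W(I-(I-\tilde B)^{1/2})V$. Since $(1-\sqrt{1-t})^2\le t$ on $[0,1]$, we get $\|P_WV\|_F^2\le h_2$. Splitting $aQ=PaQ+VV^\top aQ$ and using $\|aQ\|\le1$ yields
$$
\operatorname{tr}(\tilde A_R|_W)=\|P_WaQ\|_F^2\le\big(\sqrt{h_1}+\sqrt{h_2}\big)^2\le6w.
$$
Insert this $W$ in Lemma B.1, and use $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$:
$$
\Psi(I-\tilde A_R,\,I-\tilde B)\le-\ln(1-9w).
$$
Inequality (B.3) holds throughout $\mathcal P(A,B)$ when $X_0$ is retained, because (B.2) involves only compressions of the Gramians to discarded directions. This proves the constructive bound. Finally, $-\frac12\ln(1-9w)\le7w$ for $w\le1/18$.

*Lower bound.* Fix $U\subseteq\mathbb R^n$ with $\dim U\le r$, and take $D=a(I-P_U)b$. Then $w=\|D\|_\sharp^2$ is finite and at least $w_r$. We may assume $w>0$.

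Let $\Lambda=\sum_k\ell_ku_kv_k^\top$ be an SVD with $\ell_k>0$, and put
$$
a_k=au_k,\qquad b_k=bv_k,\qquad p_k=\tfrac12\big(|a_k|^2+|b_k|^2\big)<1.
$$
We have $p_k>0$, because $\Lambda$ vanishes between the kernels of $\tilde A$ and $\tilde B$. By (B.4),
$$
u_k^\top Dv_k=2\ell_kp_k,\qquad w=2\sum_k\ell_k^2p_k. \tag{B.5}
$$

Choose step functions $\omega_k:\mathbb R\to\{0,1\}$ such that the variables $\omega_k=\omega_k(X_0)$ are independent with means $p_k$. Consider the model
$$
Y_0=Z_0=X_0,\qquad Y_k=\frac{\omega_k\,a_k^\top X}{\sqrt{p_k}}+\varepsilon_k,\qquad Z_k=\frac{\omega_k\,b_k^\top X}{\sqrt{p_k}}+\varepsilon_k', \tag{B.6}
$$
with independent standard Gaussian noises.

This model is a limit of smooth members of $\mathcal P(A,B)$. To see this, add vanishing independent Gaussian noise to $Y_0$ and $Z_0$. Replace each $\omega_k$ by smooth compactly supported functions that lie between $0$ and $\omega_k$ and converge to it almost everywhere. The compressed Gramians are then at most $\sum a_ka_k^\top\preceq\tilde A\preceq A$ and $\sum b_kb_k^\top\preceq B$. Both $(Y,Z)$ and $(Y,\hat Z)$ converge almost surely. By (A7), it suffices to bound the error of (B.6) from below.

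Given $X_0$, the remaining components of $(Y,Z)$ and of $(Y,\hat Z)$ are centered Gaussian vectors. Their covariances $\Sigma_1$ and $\Sigma_0$ have the same diagonal blocks $\Sigma_Y$ and $\Sigma_Z$. The off-diagonal blocks differ by
$$
\Delta_{kl}=\frac{\omega_k\omega_l\,u_k^\top Dv_l}{\sqrt{p_kp_l}}.
$$
The interpolants $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ satisfy $\Sigma_t\preceq2\operatorname{diag}(\Sigma_Y,\Sigma_Z)$. Taylor's formula for $-\ln\det$ shows that the conditional divergence equals
$$
\frac12\int_0^1(1-t)\operatorname{tr}\Big[\big(\Sigma_t^{-1}(\Sigma_1-\Sigma_0)\big)^2\Big]dt\ \ge\ \frac18\big\|\Sigma_Y^{-1/2}\Delta\Sigma_Z^{-1/2}\big\|_F^2.
$$
Let $M=\operatorname{diag}(\omega_k\ell_k)$. By (B.5), $\mathbb E\operatorname{tr}(M\Delta)=w$. The Cauchy–Schwarz inequality gives
$$
\mathcal E(\mathbb R\oplus U)\ge\frac{w^2}{8\,\mathbb E\operatorname{tr}(M\Sigma_YM\Sigma_Z)}.
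$$

Expand the trace as a sum over pairs $(k,l)$. The terms with $k=l$ have total expectation
$$
\sum_kp_k\ell_k^2\Big(1+\frac{|a_k|^2}{p_k}\Big)\Big(1+\frac{|b_k|^2}{p_k}\Big)\le4\sum_kp_k\ell_k^2=2w.
$$
By independence of the $\omega_k$, the other terms have total expectation
$$
\sum_{k\ne l}\ell_k\ell_l(a_k^\top a_l)(b_k^\top b_l)\le\operatorname{tr}(\Lambda^\top\tilde A\Lambda\tilde B)=\sum_{i,j}\alpha_i\beta_j\Lambda_{ij}^2\le\frac w2,
$$
where we used $\alpha_i\beta_j\le(\alpha_i+\beta_j)/2$. The error is thus at least $w/20\ge w_r/20$. ∎

**Proof of Corollary 2.6.** We partition the matrix into rectangles, a device used for masked low-rank approximation in [16]. Express $ab$ in the bases $(\phi_i)$ and $(\chi_j)$. For $0\le k<m$, the index set
$$
\{(i,j):2^{-k-1}<\max(\alpha_i,\beta_j)\le2^{-k}\}
$$
is a disjoint union of two rectangles, on which the weights vary by a factor of at most four. On each rectangle, let $L$ be the rank-$r$ truncated SVD of $ab$. Set $L=0$ elsewhere.

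Then $\operatorname{rank}L\le2mr$. The minimizer in (2.7) has rank at most $r$ on each rectangle, so the rectangles contribute at most $4w_r$. Each remaining entry has $\alpha_i\le2^{-m}$ and contributes at most $\alpha_i(\phi_i^\top\chi_j)^2$. These entries sum to at most $\tau_m$. Finally, $w_r\le20\,e_r(A,B)$ by Theorem 2.5. ∎

**Proof of Theorem 2.7.** For $i\ge2$, put $c_i=\sqrt{\lambda_i}/(1-\sqrt{\lambda_i})<14$. Let $\omega_i$ be the indicator of a half-line of Gaussian measure $c_i/14$. For $0<\rho<1$, define
$$
Y_1=\rho X_1+\sqrt{1-\rho^2}\,\varepsilon_1,\qquad Y_i=\sqrt{14}\,\omega_i(Y_1)X_i+\varepsilon_i\quad(i\ge2),
$$
with independent standard Gaussian $\varepsilon_i$. Generate $Z$ from $X$ by the same rule with independent noise.

This problem is regular, with $A=B=\operatorname{diag}(\rho^2/(1-\rho^2),c_2,\dots,c_n)$. Its eigenvalues are $\lambda_1=\rho^4$ and $\lambda_2,\dots,\lambda_n$. Take $\rho$ so close to one that $\lambda_1\ge\lambda_2$ and
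$$
\mathbb P\big(\omega_i(Y_1)=\omega_i(Z_1)=1\big)\ge0.9\,c_i/14\qquad\text{for all }i\ge2.
$$

Consider any rank-$r$ update on a subspace $U$. Let $P$ project onto the sum of $U$ and the first coordinate axis. Since $\sum_{i\ge2}P_{ii}\le r$, the set $\mathcal J=\{i\ge2:P_{ii}\le\frac12\}$ omits at most $2r$ of the indices $i\ge2$. Define
$$
S=\{i\in\mathcal J:\omega_i(y_1)=\omega_i(z_1)=1\},\qquad f(y,z)=\sum_{i\in S}\Big(\frac{\ln8}4-\frac{(z_i-y_i)^2}6\Big).
$$

Under the approximation, condition on $(Y,P\hat X,\hat Z_1)$. This fixes $S$, and $\hat Z_S$ is Gaussian with covariance $\Sigma=I+14(I-P_{SS})$. Whatever its mean,
$$
\mathbb E\big[e^{-|\hat Z_S-Y_S|^2/6}\,\big|\,Y,P\hat X,\hat Z_1\big]\le\det(I+\Sigma/3)^{-1/2}.
$$
The eigenvalues of $I+\Sigma/3$ are $\frac43t+6(1-t)$, where $t$ ranges over the eigenvalues of $P_{SS}$. These $t$ lie in $[0,1]$ and have mean at most $\frac12$. Concavity of the logarithm gives $\ln\det(I+\Sigma/3)\ge\frac{|S|}2\ln8$. Hence $\mathbb E\,e^{f(Y,\hat Z)}\le1$.

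Under the true law, given $(Y_1,Z_1)$, each difference $Z_i-Y_i$ with $i\in S$ is $\mathcal N(0,2)$. By (A7), the error is at least
$$
\mathbb Ef(Y,Z)=\Big(\frac{\ln8}4-\frac13\Big)\mathbb E|S|\ge0.18\cdot\frac{0.9}{14}\sum_{i\in\mathcal J}c_i\ge\frac1{100}\sum_{i>2r+1}c_i.
$$
It remains to note that $c_i\ge\ln(1+c_i)=-\ln(1-\sqrt{\lambda_i})$. ∎

**Proof of Theorem 2.8.** By scaling, assume $K=1$. Let $R$ be spanned by the $r$ leading left singular vectors of $\tilde A^{1/2}H^{1/2}$, and let $W$ be the positive eigenspace of $H-\tilde A_R$. By (A5), the numbers $h_1=\operatorname{tr}(\tilde A_R|_W)$ and $h_2=\operatorname{tr}(H|_{W^\perp})$ satisfy
$$
h_1+h_2\le\sum_{i>r}s_i.
$$
Let $U$ be spanned by the $r$ leading eigenvectors of $\tilde A|_W$, or set $U=W$ if $\dim W\le r$. By (A2), the remaining eigenvalues $t_j$ sum to at most $h_1$. Enlarge $U$ to $U_1$ by adding the eigenvectors with $t_j>\frac12$, and let $V=W\cap U_1^\perp$.

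We couple $\hat X$ with $X$ as follows. Set $\hat X_U=X_U$. Given $(Y,X_{U_1})$, couple $X_V$ optimally with a standard Gaussian vector $\hat X_V$. Draw the other coordinates of $\hat X$ independently from the prior. Then $\hat X$ has the required law given $Y$, and its marginal law is $\mathcal N(0,I)$.

By (A6) and Lemma 2.1,
$$
\mathbb E|X_W-\hat X_W|^2\le2\,\#\{j:t_j>\tfrac12\}-\sum_{t_j\le1/2}\ln(1-t_j)\le4h_1.
$$
The function $\bar g(x_W)=\mathbb E[g(X)|X_W=x_W]$ is $1$-Lipschitz. By (A6), it differs from $g$ by at most $\sqrt{h_2}$ in $L^2$, both at $X$ and at $\hat X$. Therefore
$$
\mathbb E|g(X)-g(\hat X)|^2\le\big(2\sqrt{h_1}+2\sqrt{h_2}\big)^2\le8\sum_{i>r}s_i.
$$
Conditioning on $Y$ gives the Wasserstein bound, and Jensen's inequality gives the bound for the posterior means. ∎
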